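# Box approximations to Gaussian joint chance constraints under small changes of the covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint chance constraint with additive Gaussian noise can be enforced by confining independent components of the noise to a box, as proposed by Li, Kolmanovsky and Girard. We ask which decisions this method still accepts after the covariance is slightly reduced, if the components may be chosen in the best possible way. Up to a constant factor in the safety margins, they are the decisions that satisfy an explicit system of second-order cone constraints. The constant is independent of the dimension, the constraints and the confidence level $\beta\ge0.6$. The cone program also selects the components, and for every constraint set its choice has optimal worst-case conservatism up to a universal constant. In dimension $n$, a one percent reduction of the covariance can raise the conservatism of the best box from $1$ to order $\sqrt n$.

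## I. Introduction

This paper concerns the joint chance-constrained programming problem

$$\min_x\ J(x)\quad\text{subject to}\quad \mathbb P\big(M\phi(x)\le m\big)\ge\beta, \tag{1}$$

where $\phi(x)\sim\mathcal N(\mu(x),\Sigma)$ takes values in $\mathbb R^n$, $\Sigma\succ0$, and $M\in\mathbb R^{n_m\times n}$.

The probability in (1) is usually either sampled [2] or replaced by an analytical safe approximation, that is, by explicit constraints that imply it [3]. The standard approximation uses Boole's inequality [3], [4], [5]. Li, Kolmanovsky and Girard [1] proposed another. They confine each principal component of $\phi$ to an interval, multiply the probabilities of the intervals, and require the resulting box to satisfy the constraints. In their two control examples this is less conservative than Boole's inequality.

The box depends on a factorization of $\Sigma$, and $\Sigma$ is rarely known exactly. For $\beta>1/2$, reducing the noise preserves feasibility both in (1) and in Boole's approximation. We ask what happens to the box. *Which decisions does it still accept after every reduction of $\Sigma$ by at most one percent, if the factorization may be chosen anew each time?*

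Theorem 1 answers this for every $M$ and $\Sigma$, up to a constant factor, by a second-order cone program. Theorem 2 deduces the worst-case conservatism of the method. It is of order $\sqrt n$ for every full-rank system of polynomially many constraints, and in general it equals the cotype 2 constant of the constraint set up to logarithmic factors.

We know of no earlier treatment of the question. The closest results concern Gaussian series in Banach spaces, where a good box corresponds to an unconditionally convergent expansion. In a space of cotype 2, every Gaussian measure is an image of one on a Hilbert space [6], which provides such an expansion. Kvaratskhelia and Tarieladze [7] showed that some Gaussian vectors in $c_0$ and in $\ell_p$, $p>2$, have none. In place of a sufficient condition and counterexamples, Theorem 1 gives matching bounds for each instance. Its form is modeled on Talagrand's chaining functional [8], with subspaces in place of finite sets, and on the approximation of hereditary discrepancy by a convex program [9].

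Throughout, $\beta\in[0.6,1)$ and $\varepsilon=1-\beta$. We write $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $P_E$ for the orthogonal projection onto $E$, and $M_i$ for the $i$th row of $M$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. The Gaussian width of a set $T$ is $\mathbb E\sup_{z\in T}g^\top z$, where $g$ is standard normal.

## II. Preliminaries

**Lemma 1:** Let $0\prec\Sigma'\preceq\Sigma$, $\xi\sim\mathcal N(0,\Sigma)$ and $\xi'\sim\mathcal N(0,\Sigma')$. If $K$ is closed and convex and $\mathbb P(\xi\in K)>1/2$, then $\mathbb P(\xi'\in K)\ge\mathbb P(\xi\in K)$.

**Proof:** Assume $K\ne\mathbb R^n$. The function $f(z)=\Phi^{-1}(\mathbb P(\xi'+z\in K))$ is finite, and it is concave by Ehrhard's inequality [10]. Hence $f(z)\le f(0)+\lambda^\top z$ for some $\lambda$. With $\zeta\sim\mathcal N(0,\Sigma-\Sigma')$,

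$$\mathbb P(\xi\in K)=\mathbb E\,\Phi(f(\zeta))\le\Phi\Big(f(0)\big/\sqrt{1+\operatorname{Var}\lambda^\top\zeta}\Big).$$

So $f(0)>0$, and the right side is at most $\Phi(f(0))$. ∎

**Lemma 2:** If $1/4\le r_1\le\dots\le r_q\le\infty$ and $\prod_j\Phi(r_j)\ge1-2\varepsilon$, then

$$r_j\ge\rho_j:=\tfrac19\sqrt{\ln(4j/\varepsilon)}.$$

**Proof:** Since $\Phi(r_j)^j\ge1-2\varepsilon\ge0.2$, we have $1-\Phi(r_j)\le-j^{-1}\ln(1-2\varepsilon)\le10\varepsilon/j$. Integrating $(r+z)^2/2\le r^2+z^2$ in the Gaussian tail gives $1-\Phi(r)\ge e^{-r^2}/3$. Thus $\ln(4j/\varepsilon)\le r_j^2+5\le81r_j^2$. ∎

**Lemma 3:** If $\|Q\|_F^2\le2^k-1$, there is a subspace $E$ with $\dim E\le4(2^k-1)$ such that $\operatorname{dist}(a,E)\le2|(I-Q)a|$ for all $a$.

**Proof:** Let $E$ be spanned by the right singular vectors of $I-Q$ with singular value below $1/2$. The distance bound follows. On $E$ we have $|Qv|\ge|v|/2$, so $\dim E\le4\|Q\|_F^2$. ∎

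**Lemma 4:** Let $T=-T$ be a subset of the unit sphere of $\mathbb R^h$, $h\ge8$, with Gaussian width at most $\omega\sqrt h$. Then there is a symmetric matrix $Z$ with

$$\|Z\|\le1,\qquad \operatorname{tr}Z\ge0,\qquad \|Z\|_F^2\ge h/256,\qquad |z^\top Zz|\le\omega\ \ (z\in T).$$

**Proof:** Let $G$ have independent standard normal entries, and put $Z=(G+G^\top)/(16\sqrt h)$. Chevet's inequality [11, Sec. 3.3] states that, for a subset of the sphere, $\mathbb E\sup_{z,z'}z^\top Gz'$ is at most twice its width. Apply it to $T$ and to the whole sphere. By Markov's inequality, the first and last conditions each fail with probability at most $1/4$.

The variable $64h\|Z\|_F^2$ is chi-square with $h(h+1)/2\ge36$ degrees of freedom. By Chebyshev's inequality, the third condition fails with probability below $1/4$. Choose an outcome satisfying all three, and replace $Z$ by $-Z$ if its trace is negative. ∎

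## III. Main result

Let $s=m-M\mu(x)$ be the vector of safety margins. A *factor* of a covariance $\Sigma$ is a matrix $L$, with any number of columns, such that $LL^\top=\Sigma$. We say that $L$ *certifies* $s$ if there are $\beta_j^1,\beta_j^2\in[0,1]$ with $\beta_j^1+\beta_j^2\ge1$ and

$$\prod_j(\beta_j^1+\beta_j^2-1)\ge\beta,\qquad \sum_j|(ML)_{ij}|\,\Phi^{-1}(\beta_j^{\sigma_{ij}})\le s_i\quad(i=1,\dots,n_m). \tag{2}$$

Here $\sigma_{ij}=1$ if $(ML)_{ij}\ge0$, $\sigma_{ij}=2$ otherwise, and $0\cdot\infty=0$. These conditions say that a box of probability at least $\beta$ for $g$ is contained in $\{g:MLg\le s\}$, so $x$ is feasible for (1).

The program of [1] is (2) with the eigenvector factor. Every other square factor $L$ arises by applying that program to $DL^{-1}\phi$, with $D$ diagonal and having distinct positive entries. Choosing a square factor therefore amounts to choosing coordinates for $\phi$.

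Put

$$a_i=\Sigma^{1/2}M_i^\top,\qquad \ell=\lfloor\log_2n\rfloor,\qquad W_k=\sqrt{2^k\ln(2^{k+2}/\varepsilon)}.$$

For $\alpha>0$, consider the following constraints, whose slack variables are $Q_0,\dots,Q_\ell\in\mathbb R^{n\times n}$:

$$\alpha\sum_{k=0}^{\ell}W_k\,|(I-Q_k)a_i|\le s_i\quad(i=1,\dots,n_m),\qquad \|Q_k\|_F^2\le2^k-1. \tag{3}$$

When $\mu$ is affine, these are second-order cone constraints jointly in $x$ and the $Q_k$.

**Theorem 1:**

(i) If $s$ satisfies (3) with $\alpha=12$, then every $\Sigma'$ with $0\preceq\Sigma'\preceq\Sigma$ has a square factor that certifies $s$. This factor is obtained from the $Q_k$ by singular value decompositions and orthogonalization.

(ii) Let $0<\eta\le1/2$. If every $\Sigma'$ with $(1-\eta)\Sigma\preceq\Sigma'\preceq\Sigma$ has a factor that certifies $s$, then $s$ satisfies (3) with $\alpha=c\eta^3$.

A simple case shows the mechanism behind (ii). Let $M=\Sigma=I$, let $n\ge2$ be a power of two, and let $Z$ be the symmetric orthogonal Sylvester–Hadamard matrix. The columns $v_j$ of any factor of $(1-\eta/2)I+\eta Z/2$ satisfy $|v_j|\le1$ and $\sum_jv_j^\top Zv_j=\eta n/2$. However,

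$$v_j^\top Zv_j\le\min\{n^{-1/2}\|v_j\|_1^2,\,1\}\le n^{-1/4}\|v_j\|_1 .$$

So some row of the factor has $\ell_1$ norm at least $\eta n^{1/4}/2$. The proof uses random matrices in place of $Z$, one for each relevant dimension $2^k$.

**Proof of (i):** Write $\Sigma'=\Sigma^{1/2}A^2\Sigma^{1/2}$ with $0\preceq A\preceq I$, and let $E_k$ be the subspace that Lemma 3 assigns to $Q_k$. Set $V_k=A(E_0+\dots+E_k)$ for $k\le\ell$, and $V_{\ell+1}=\mathbb R^n$. As $V_0=\{0\}$, the spaces $F_k=V_{k+1}\cap V_k^\perp$, $0\le k\le\ell$, decompose $\mathbb R^n$ orthogonally. They satisfy

$$\dim F_k<2^{k+3},\qquad |P_{F_k}Aa_i|\le\operatorname{dist}(a_i,E_k)\le2|(I-Q_k)a_i|. \tag{4}$$

Let the columns of $U$ be orthonormal bases of the $F_k$, and put $L=\Sigma^{1/2}AU$. For the columns from $F_k$, take $\beta_j^1=\beta_j^2=\Phi(r_k)$ with $r_k=2\sqrt{\ln(2^{k+2}/\varepsilon)}$. Since $2(1-\Phi(r))\le e^{-r^2/2}$, the product in (2) is at least

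$$1-\sum_k2^{k+3}\varepsilon^22^{-2k-4}\ge\beta.$$

By (4) and the Cauchy–Schwarz inequality, the $i$th sum in (2) is at most $8\sqrt2\sum_kW_k|(I-Q_k)a_i|\le s_i$. ∎

**Proof of (ii):**

*Step 1: Duality.* Suppose that (3) is infeasible. By the minimax theorem, there is a probability vector $p$ such that

$$\sum_ip_is_i<\alpha\sum_kW_k\delta_k,\qquad \delta_k=\min_{\|Q\|_F^2\le2^k-1}\sum_i|(I-Q)b_i|,\qquad b_i=p_ia_i. \tag{5}$$

The sequence $\delta_k$ is nonincreasing and vanishes for $k>\ell$. Put $e_k=W_k\delta_k$ and $\nu(v)=\sum_i|b_i^\top v|$. We will construct $\Omega$ with $(1-\eta)I\preceq\Omega\preceq I$ such that

$$\sum_jv_jv_j^\top=\Omega\quad\Longrightarrow\quad\sum_j\rho_j\,\nu(v_j)\ge c\eta^3\sum_ke_k. \tag{6}$$

To see that this suffices, let a factor $L$ of $\Sigma^{1/2}\Omega\Sigma^{1/2}$ certify $s$. Let $v_j$ be the columns of $\Sigma^{-1/2}L$, so that $(ML)_{ij}=a_i^\top v_j$. The numbers $r_j=\min_\sigma\Phi^{-1}(\beta_j^\sigma)$ satisfy $\Phi(r_j)\ge\beta_j^1+\beta_j^2-1\ge\beta$, so $r_j>1/4$. After reordering the columns, Lemma 2 gives $r_j\ge\rho_j$. Averaging (2) with the weights $p_i$ gives $\sum_ip_is_i\ge\sum_j\rho_j\nu(v_j)$. By (6), this contradicts (5) when $\alpha=c\eta^3$.

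*Step 2: Selection of scales.* Call $k$ *dominant* if $e_k>0$ and $e_l\le2^{|l-k|/4}e_k$ for all $l\ge0$. For any $l$ with $e_l>0$, an index $k$ maximizing $2^{-|l-k|/4}e_k$ is dominant and satisfies $e_l\le2^{-|l-k|/4}e_k$. Summing over $l$,

$$\sum_le_l\le12\sum_{k\text{ dominant}}e_k. \tag{7}$$

Let $u$ be the least integer with $2^{-u/4}\le2^{-30}\eta$. Put $t=2^{-u/2}\asymp\eta^2$ and $R=8^u$. Let $\mathcal K$ be the set of dominant indices $k\ge u$. Since $\sqrt2\le W_{k+1}/W_k\le2$,

$$\delta_{k-u}\le4^u\delta_k,\qquad\delta_{k+8}\le\delta_k/4\qquad(k\in\mathcal K). \tag{8}$$

*Step 3: A subspace for each scale.* We treat the indices $k\in\mathcal K$ in increasing order. Put $h=h_k=2^{k-2}$ and $\gamma=\gamma_k=\delta_k/\sqrt{h_k}$.

The minimax theorem, applied to the definition of $\delta_k$, gives vectors $y_i$ with $|y_i|\le1$ such that

$$\delta_k=\operatorname{tr}B-\sqrt{2^k-1}\,\|B\|_F,\qquad B=\sum_iy_ib_i^\top.$$

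Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$, extended by zeros. Lemma 3 and (8) give a subspace $E'$ with $\dim E'<2^{k+10}$ and $\sum_i\operatorname{dist}(b_i,E')\le\delta_k/2$. Hence

$$\operatorname{tr}B\le\operatorname{tr}(BP_{E'})+\delta_k/2\le\sum_{j<2^{k+10}}\sigma_j+\delta_k/2.$$

Also $\sqrt{2^k-1}\,\|B\|_F\ge\sum_{j<2^k}\sigma_j$. Subtracting, we obtain $\sigma_{2^k}\ge2^{-k-11}\delta_k$. Thus the span $V$ of the first $2^k$ right singular vectors satisfies $P_V=B^\dagger B$ for a matrix $B^\dagger$ with $\|B^\dagger\|\le2^{k+11}/\delta_k$.

Lemma 3 at scale $k-u$ gives a subspace $E$ such that, with $\bar b_i=P_{E^\perp}b_i$,

$$\dim E<2^{4-u}h,\qquad d:=\sum_i|\bar b_i|\le2\cdot4^u\delta_k.$$

Here $d>0$, since otherwise $Q=P_E$ would give $\delta_k=0$.

We have $\dim E+\sum_{l<k}h_l<3h$ and $\dim V=4h$. So we can choose an $h$-dimensional subspace $H=H_k\subset V$ orthogonal to $E$ and to all earlier $H_l$. With $z_i=P_HB^\dagger y_i$,

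$$P_Hv=\sum_i(b_i^\top v)\,z_i\quad\text{for all }v,\qquad|z_i|\le2^{13}\sqrt h/\gamma. \tag{9}$$

Following Maurey's change of density [12], put $\pi_i=|\bar b_i|/d$ and

$$\chi(v)^2=\sum_{i:\,\pi_i>0}(\bar b_i^\top v)^2/\pi_i.$$

This quadratic form has trace $d^2$. For $v\perp E$, the Cauchy–Schwarz inequality gives $\nu(v)\le\chi(v)$.

*Step 4: Vectors of low cost have small width.* Call $v$ *cheap* if

$$|P_Hv|=1,\qquad\nu(v)\le t\gamma,\qquad\chi(v)\le R\gamma.$$

Let $T=\{P_Hv:v\text{ cheap}\}$. We claim that its width is at most $(\eta/2048)\sqrt h$.

Split a cheap vector as $v=v'+v''$, with $v'\in E$ and $v''\perp E$. Then $\nu(v'')\le R\gamma$, so $\nu(v')\le2R\gamma$. By the volumetric bound, the vectors $v'$ are covered by at most $(5R/t)^{\dim E}\le e^{3u\dim E}$ balls of $\nu$-radius $t\gamma$. Choose one cheap representative $\tilde v$ for each occupied ball. The unit vectors $P_H\tilde v$ form a set of width at most

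$$\sqrt{6u\dim E}\le10\,t\sqrt{uh}.$$

If $\tilde v$ represents $v$, then $\Delta=v''-\tilde v''$ satisfies $\nu(\Delta)\le4t\gamma$ and $\chi(\Delta)\le2R\gamma$. As $H\perp E$ and $\Delta\perp E$, (9) gives $P_H(v-\tilde v)=\sum_i(\bar b_i^\top\Delta)z_i$. By Hölder's inequality with $q=8u$,

$$|g^\top P_H(v-\tilde v)|\le\nu(\Delta)^{1-2/q}\chi(\Delta)^{2/q}\Big(\sum_i\pi_i|g^\top z_i|^q\Big)^{1/q}.$$

The product of the first two factors is at most $8t\gamma$, because $R/t=2^{7u/2}$. The last factor does not depend on $v$ and has expectation at most $\sqrt q\max_i|z_i|$. By (9), the width of $T$ is therefore at most $2^{18}t\sqrt{uh}$. Since $\sqrt u\le2\cdot2^{u/4}$, this is at most $2^{19}2^{-u/4}\sqrt h\le(\eta/2048)\sqrt h$, as claimed.

*Step 5: The perturbation.* Let $Z_k$ be the operator on $H_k$ that Lemma 4 assigns to $T$, extended by zero on $H_k^\perp$. Set

$$\Omega=(1-\eta/2)I+\frac\eta2\sum_{k\in\mathcal K}Z_k.$$

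The spaces $H_k$ are orthogonal, so $(1-\eta)I\preceq\Omega\preceq I$ and $\operatorname{tr}(Z_k\Omega)\ge\eta h_k/512$.

Suppose that $\sum_jv_jv_j^\top=\Omega$. Put $f_{jk}=|P_{H_k}v_j|$, so that $f_{jk}\le1$ and $\sum_jf_{jk}^2\le h_k$. Define

$$J_k=\{j:\nu(v_j)>t\gamma_kf_{jk}\}.$$

Fix $k$, and consider $\operatorname{tr}(Z_k\Omega)=\sum_jv_j^\top Z_kv_j$. Each term is at most $f_{jk}^2$. The indices outside $J_k$ with $f_{jk}>0$ are of two kinds.

- Those with $\chi(v_j)>R\gamma f_{jk}$ contribute at most $\sum_j\chi(v_j)^2/(R\gamma)^2\le d^2/(R\gamma)^2\le4^{1-u}h\le\eta h/2048$.
- For the others, $v_j/f_{jk}$ is cheap. By Lemma 4 they contribute at most $\eta h/2048$.

Therefore $\sum_{j\in J_k}f_{jk}^2\ge\eta h/1024$. The indices $j\le\eta h/2048$ account for at most half of this lower bound. All larger indices satisfy $4j\ge\eta2^{k-11}\ge2^{k/2+1}$, because $k\ge u$. For them $\rho_j\ge c\sqrt{\ln(2^{k+2}/\varepsilon)}$, and so

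$$\gamma_k\sum_{j\in J_k}\rho_jf_{jk}^2\ge c\,\eta\,e_k. \tag{10}$$

*Step 6: Summation over scales.* For $j\in J_k$ we have

$$\gamma_kf_{jk}^2\le\min\{\gamma_k,\ \nu(v_j)^2/(t^2\gamma_k)\}.$$

Also $\gamma_l\le2^{-(l-k)/2}\gamma_k$ for $l>k$. Summing two geometric series gives, for each $j$,

$$\sum_{k:\,j\in J_k}\gamma_kf_{jk}^2\le7\nu(v_j)/t.$$

Together with (10), this yields $\sum_j\rho_j\nu(v_j)\ge c\eta^3\sum_{k\in\mathcal K}e_k$.

It remains to treat $k<u$. The $\ell_1$ norm dominates the $\ell_2$ norm, so

$$\sum_j\rho_j\nu(v_j)\ge\rho_1\sum_i(b_i^\top\Omega b_i)^{1/2}\ge e_0/13.$$

Since $W_k\le2^{k/2}\sqrt{k+1}\,W_0$, we have $\sum_{k<u}e_k\le3\sqrt u\,2^{u/2}e_0\le C\eta^{-3}e_0$. These bounds and (7) prove (6). ∎

Theorem 1 has two consequences worth stating. A decision that survives all one percent reductions of $\Sigma$ survives all reductions, once its margins are enlarged by a constant factor. Moreover, the nonconvex search over factors is replaced by convex constraints, which can be solved together with the decision $x$.

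## IV. Worst-case conservatism and Boole's inequality

Assume that $M$ has rank $n$. Fix positive margins, and scale the rows of $M$ so that they all equal one. We define four thresholds as the infimum of those $\tau$ for which $s=\tau\mathbf 1$ satisfies the stated condition:

- $\tau_*(\Sigma)$: the chance constraint in (1);
- $\tau_\square(\Sigma)$: certification by some factor;
- $\tau_B(\Sigma)$: Boole's condition $\sum_i(1-\Phi(s_i/|a_i|))\le\varepsilon$;
- $\Gamma(\Sigma)$: the constraints (3) with $\alpha=1$.

The *conservatism* of an approximation is its threshold divided by $\tau_*$. Theorem 1 gives

$$c\eta^3\,\Gamma(\Sigma)\le\sup_{(1-\eta)\Sigma\preceq\Sigma'\preceq\Sigma}\tau_\square(\Sigma')\le12\,\Gamma(\Sigma). \tag{11}$$

By Lemma 1, $\sqrt{1-\eta}\,\tau_*(\Sigma)\le\tau_*(\Sigma')\le\tau_*(\Sigma)$ on the same range. We also have

$$\tfrac14\max_i|a_i|\le\tau_*\le\tau_B\le\sqrt{2\ln(n_m/\varepsilon)}\,\max_i|a_i|. \tag{12}$$

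Let $\kappa=\sup_{\Sigma\succ0}\tau_\square(\Sigma)/\tau_*(\Sigma)$. No rule for choosing a factor has worst-case conservatism below $\kappa$. Put $\|z\|_M=\max_i|M_iz|$. The Gaussian cotype 2 constant $C_2$ of this norm is the least number such that, for all finite families $(z_j)$,

$$\sum_j\|z_j\|_M^2\le C_2^2\ \mathbb E\Big\|\sum_jg_jz_j\Big\|_M^2.$$

**Theorem 2:** For every $M$ of rank $n$:

(i) $\kappa\asymp\sup_\Sigma\Gamma(\Sigma)/\tau_*(\Sigma)$. In particular, the factor obtained from an optimal solution of (3) has conservatism at most $C\kappa$ for every $\Sigma$.

(ii) $c\sqrt{n\ln(n/\varepsilon)/\ln(n_m/\varepsilon)}\le\kappa\le C\sqrt n$.

(iii) $c\,C_2\sqrt{\varepsilon/\ln(\ell+2)}\le\kappa\le C\,C_2\sqrt{\ln(n/\varepsilon)}$.

**Proof:** Part (i) follows from (11) with $\eta=1/2$, Lemma 1 and Theorem 1(i).

(ii) By John's theorem [13], applied to the smallest ellipsoid containing the points $\pm M_i^\top$, there are $\Sigma$ and a probability vector $p$ with $|a_i|\le1$ and $\sum_ip_ia_ia_i^\top=I/n$. For every subspace $E$,

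$$\sum_ip_i\operatorname{dist}(a_i,E)\ge\sum_ip_i\operatorname{dist}(a_i,E)^2=1-\dim E/n.$$

Take the largest $k$ with $4(2^k-1)\le n/2$. Lemma 3 gives $\Gamma\ge W_k/4\ge c\sqrt{n\ln(n/\varepsilon)}$. The lower bound follows from (12).

For the upper bound, fix any $\Sigma$. Select $n$ of the $a_i$ greedily, each at the largest distance $d_j$ from the span of its predecessors, so that $d_1\ge\dots\ge d_n$. By symmetry, $\max_i|a_i^\top g|\le\tau_*$ with probability at least $1-2\varepsilon$. Given its predecessors, the $j$th selected variable is normal with standard deviation $d_j$. It therefore lies in $[-\tau_*,\tau_*]$ with conditional probability at most $\Phi(\tau_*/d_j)$. Lemma 2 and (12) give $d_j\le\tau_*/\rho_j$. Letting $Q_k$ project onto the first $2^k-1$ selected vectors, we obtain

$$\Gamma\le\sum_kW_kd_{2^k}\le9\tau_*\sum_{k\le\ell}2^{k/2}\le C\sqrt n\,\tau_*.$$

(iii) The upper bound is a quantitative form of the fact quoted from [6]. Let $\xi\sim\mathcal N(0,\Sigma)$. By duality, $\Gamma=\sum_kW_k\delta_k$ for some $p$ as in (5). Let $S=\sum_ip_ia_ia_i^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Projecting onto its leading eigenvectors gives

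$$\delta_k\le\Big(\sum_{j\ge2^k}\lambda_j\Big)^{1/2}\le\sum_{l\ge k}2^{l/2}\lambda_{2^l}^{1/2}.$$

Exchanging the sums, $\Gamma\le C\sqrt{\ln(n/\varepsilon)}\operatorname{tr}S^{1/2}$. Put $z_i=\sqrt{p_i}\,\Sigma^{1/2}S^{-1/2}a_i$, using the pseudoinverse. Then $\sum_iz_iz_i^\top\preceq\Sigma$, and

$$\operatorname{tr}S^{1/2}=\sum_i\sqrt{p_i}\,M_iz_i\le\Big(\sum_i\|z_i\|_M^2\Big)^{1/2}\le C_2\big(\mathbb E\|\xi\|_M^2\big)^{1/2}.$$

By (12) and the Gaussian Poincaré inequality, $\|\xi\|_M$ has variance at most $16\tau_*^2$. It is at most $\tau_*$ with probability at least $0.2$. Hence $\mathbb E\|\xi\|_M^2\le C\tau_*^2$, which proves the upper bound.

For the lower bound, it suffices by continuity to consider families $(z_j)$ that span $\mathbb R^n$. Put $\Sigma=\sum_jz_jz_j^\top$ and $v_j=\Sigma^{-1/2}z_j$. By (4) with $A=I$,

$$\|z_j\|_M=\max_i|a_i^\top v_j|\le2\Gamma\max_k|P_{F_k}v_j|/W_k.$$

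Since $\sum_jv_jv_j^\top=I$, it follows that

$$\sum_j\|z_j\|_M^2\le4\Gamma^2\sum_k\dim F_k/W_k^2\le C\,\Gamma^2\ln(\ell+2).$$

Finally, $\Gamma\le C\kappa\tau_*$ by (i), and $\tau_*^2\le\mathbb E\|\xi\|_M^2/\varepsilon$ by Markov's inequality. ∎

For fixed $\beta$, (12) bounds the conservatism of Boole's approximation by $C\sqrt{\ln(2n_m)}$. By (ii), a box can have the better worst case only if $\ln n_m$ is at least of order $\sqrt{n\ln n}$.

This does happen. Let the rows of $M$ be all $2^n$ sign vectors, so that the constraint bounds an $\ell_1$ norm. Minkowski's inequality gives $C_2\le\sqrt{\pi/2}$, so (ii) and (iii) give $\kappa\asymp\sqrt{\ln n}$. Boole's approximation has conservatism of order $\sqrt n$ as $\Sigma$ approaches $\operatorname{diag}(1,0,\dots,0)$.

## V. Application to constrained control of linear Gaussian-Markov models

Consider scalar outputs $y_1,\dots,y_N$ of a linear system driven by independent standard normal disturbances $w_t$ from a known initial state. An open-loop input holds the mean output at a constant distance below a bound, which must be respected jointly at all times. Thus $\phi=(y_1,\dots,y_N)^\top$ and $M=I_N$. Below, $y_t$ denotes the deviation from the mean.

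The covariances $\Sigma'$ in (11) correspond to slightly correlated disturbances, whose joint covariance lies between $(1-\eta)I$ and $I$. By (11) and Lemma 1, the largest conservatism of the best box over these covariances is of order $\Gamma/\tau_*$. In this section, constants may depend on $\beta$, $\eta$ and the model, and $N$ is large.

Put $a_0=0$, and suppose that $|a_t-a_{t'}|\le\Lambda|t-t'|^\vartheta$ for all $t\ne t'$. Letting $Q_k$ project onto the vectors $a_t$ at the times $\lfloor jN/2^k\rfloor$, $0<j<2^k$, gives

$$\Gamma\le\Lambda\sum_{k\le\ell}W_k\,(2N/2^k)^\vartheta. \tag{13}$$

In each example, half of the $|a_t|$ are comparable to the largest, so $\tau_B\asymp\sqrt{\ln N}\max_t|a_t|$.

*Example 1 (stable system):* Let $y_{t+1}=\lambda y_t+w_t$ with $|\lambda|<1$. Then $I/4\preceq\Sigma\preceq(1-|\lambda|)^{-2}I$, so $\tau_*\asymp\sqrt{\ln N}$ by Lemma 1. The $|a_t|$ are bounded, and $\sum_t\operatorname{dist}(a_t,E)^2\ge(N-\dim E)/4$. The argument of Theorem 2(ii), together with (13) for $\vartheta=0$, gives $\Gamma\asymp\sqrt{N\ln N}$.

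For $\lambda=0$ the box is exact at $\Sigma=I$. An arbitrarily small fixed $\eta$ thus raises the conservatism of the best box from $1$ to order $\sqrt N$.

*Example 2 (integrator):* Let $y_{t+1}=y_t+w_t$. Kolmogorov's inequality and (12) give $\tau_*\asymp\sqrt N$. From (13) with $\vartheta=1/2$, we get $\Gamma\le C\sqrt N(\ln N)^{3/2}$.

For the converse, let $2^{k+4}\le N$, $D=\lfloor N/2^{k+4}\rfloor$ and $\dim E<2^{k+2}$. For each $t_0\in\{1,\dots,D\}$, the increments $a_{t_0+jD}-a_{t_0+(j-1)D}$, $1\le j\le2^{k+3}$, are orthogonal and have length $\sqrt D$. Their squared distances from $E$ sum to at least $2^{k+2}D$, so their distances sum to at least $2^{k+2}\sqrt D$. Summing over $t_0$, and noting that each $a_t$ occurs at most twice, gives

$$\frac1N\sum_t\operatorname{dist}(a_t,E)\ge c\sqrt{N/2^k}.$$

By Lemma 3 and summation over $k$, $\Gamma\asymp\sqrt N(\ln N)^{3/2}$.

*Example 3 (double integrator):* Let $y_t=\sum_{t'=0}^{t-1}(t-t')w_{t'}$. Then (13) holds with $\Lambda=\sqrt N$ and $\vartheta=1$, so $\Gamma\le CN^{3/2}$. By (12), $\tau_*\ge cN^{3/2}$.

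**Table I.** Order of the conservatism, in the worst case over the covariances in (11).

| Model | Boole's inequality | Best box |
|---|---|---|
| Stable system | $1$ | $\sqrt N$ |
| Integrator | $\sqrt{\ln N}$ | $(\ln N)^{3/2}$ |
| Double integrator | $\sqrt{\ln N}$ | $1$ |

Of the three models, only the double integrator gives the box an advantage that survives the perturbation. The mass-spring-damper example of [1], with a force disturbance and position outputs, has a mode of this kind.

## VI. Discussions

By Lemma 1, a box computed for $\Sigma$ remains safe for every smaller covariance. The loss in Theorem 1 comes from factoring the new covariance exactly. One may therefore inflate a covariance before factoring it, which gives the safe and monotone threshold

$$\tau_\square^+(\Sigma)=\inf_{\Sigma^+\succeq\Sigma}\tau_\square(\Sigma^+).$$

For $M=I_n$, this halves the exponent in Theorem 2(ii), but does no more.

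**Proposition 1:** Let $M=I_n$ and $n\ge2$. With constants depending only on $\beta$,

$$c\,n^{1/4}/\ln n\le\sup_\Sigma\tau_\square^+(\Sigma)/\tau_*(\Sigma)\le C\,n^{1/4}\sqrt{\ln n}.$$

**Proof:** Scale $\Sigma$ so that its largest diagonal entry is one. Then $\tau_*\ge1/4$, and at most $\sqrt n$ eigenvalues exceed $\sqrt n$. Let $L_1$ consist of the corresponding columns of the eigenvector factor. The matrix $L=[L_1,\ n^{1/4}I]$ satisfies $LL^\top\succeq\Sigma$, and its rows have $\ell_1$ norm at most $2n^{1/4}$. Intervals of half-width $\sqrt{2\ln(2n/\varepsilon)}$ give the upper bound.

For the lower bound we may take $n$ large. Let $r=\lceil\sqrt n\rceil$ and $q=\lfloor cr/\ln n\rfloor$. The restricted isometry property of random sign matrices [14] provides $X\in\mathbb R^{n\times r}$ with unit rows, any $q$ of which form a matrix of squared norm at most $2$. For $\Sigma=XX^\top+I$, (12) gives $\tau_*\le C\sqrt{\ln n}$.

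Suppose that $LL^\top\succeq\Sigma$, and let $K$ be the largest $\ell_1$ norm of a row of $L$. Any threshold certified by $L$ is at least $K/4$. Write $X=LY$ with $\|Y\|\le1$. Since $1=\sum_jL_{ij}X_iY_j^\top$, each $i$ has an index $j$ with $|X_iY_j^\top|\ge1/K$. If $2K^2<q$, each $j$ serves at most $2K^2|Y_j|^2$ indices $i$, and so $n\le2K^2\|Y\|_F^2\le2K^2r$. In either case, $2K^2\ge\min\{q,n/r\}\ge c\sqrt n/\ln n$. ∎

The results have two limitations. First, the constant $c$ in Theorem 1(ii) is very small and the power $\eta^3$ has not been optimized, so the lower bounds describe growth rates and say little about small instances. Second, we characterize the best box over a neighborhood of $\Sigma$. At a single covariance it can be much better than $\Gamma$, as Example 1 shows, and we do not know whether that value can be approximated efficiently.

## VII. Conclusions

Up to a constant factor in the margins, the decisions that a box approximation accepts under all small reductions of the covariance are those that satisfy the cone constraints (3). These constraints select a factorization whose worst-case conservatism is of optimal order for every constraint set. They also show that, for long horizons, the best box is robustly less conservative than Boole's inequality for a double integrator, but not for a single integrator or a stable first-order system.

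## References

[1] N. Li, I. Kolmanovsky, and A. Girard, "An analytical safe approximation to joint chance-constrained programming with additive Gaussian noises," arXiv:1903.00643, 2019.

[2] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[3] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, 2006.

[4] L. Blackmore and M. Ono, "Convex chance constrained predictive control without sampling," in *AIAA Guidance, Navigation, and Control Conference*, 2009.

[5] F. M. Barbosa and J. Löfberg, "Stochastic model predictive control with online risk allocation and feedback gain selection," arXiv:2604.04602, 2026.

[6] S. A. Chobanjan and V. I. Tarieladze, "Gaussian characterizations of certain Banach spaces," *J. Multivariate Anal.*, vol. 7, 1977.

[7] V. V. Kvaratskhelia and V. I. Tarieladze, "Diagonally canonical and related Gaussian random elements," *Teor. Veroyatnost. i Primenen.*, vol. 58, pp. 282–297, 2013.

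[8] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[9] A. Nikolov and K. Talwar, "Approximating hereditary discrepancy via small width ellipsoids," arXiv:1311.6204, 2013.

[10] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[13] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[14] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.
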